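# The Price of an Unknown Update Schedule in Online Caching with Adversarial and Stochastic Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online caching when the cache can be updated only at externally imposed times and the policy is not told when the next update will come. The library size, the cache size $C$ and the popularities are fixed, the $C$-th and $(C+1)$-th largest popularities are distinct and positive, and there is no switching cost. For i.i.d. requests, Least Frequently Used (LFU) is optimal on every update schedule. We prove that a policy that stays within a constant factor of LFU on every schedule has adversarial regret $\Omega(T^{2/3})$, even when updates turn out to be allowed in every slot. If this adversarial regret must be $O(T^\beta)$ with $1/2\le\beta<2/3$, the best possible factor over schedules of length at most $T$ is $\exp(\Theta((\log T)^{1-\beta}))$. Hence no such policy is order-optimal for both kinds of arrivals on all schedules. When the adversarial guarantee is required at a known time $n$ and the popularities are known up to labelling, we determine the trade-off with its leading constants for all regret budgets that are $\omega(\sqrt n)$ and $O(n^{2/3})$.

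**Keywords:** Online caching · restricted switching · lower bounds

## 1 Introduction

A cache holds $C$ of the $L$ files in a library, and a caching policy must choose them before it sees the next request. Its regret is the number of hits by which it falls short of the best fixed cache. Requests are usually modelled either as independent draws from an unknown distribution or as an arbitrary sequence fixed by an adversary. An operator seldom knows which model applies, so one would like a single policy that is order-optimal in both.

LFU has bounded regret for stochastic requests [6] and linear regret for adversarial ones [15]. Follow The Perturbed Leader (FTPL) has the optimal $O(\sqrt T)$ adversarial regret [4,14]. Faizal, Singh, Karamchandani and Moharir [8] showed that FTPL with learning rate $\alpha\sqrt t$ has both guarantees, as Hedge does for expert advice [13].

They also studied *restricted switching*, where the cache can change only at the times in a given schedule. From an upper bound and a two-file lower bound of similar form, they concluded that the same policy is order-optimal for stochastic requests on general schedules [8, Theorem 3]. That policy never looks at the schedule, which suggests that one policy can serve both request models and all schedules. However, the two bounds have different exponents. We show that the gap is real, and that no policy without advance knowledge of the schedule can close it and keep $O(\sqrt T)$ adversarial regret.

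The closest later work is by Qiao and Wu [16], who compare learners that know the schedule with *batch-oblivious* learners that do not. For adversarial convex optimization and expert advice, they obtain the same regret rates for both. We find that the two classes separate once stochastic optimality is also required.

FlipFlop [7] and SMART [3] follow the leader until its regret becomes too large. They are within a constant factor of both the leader's cumulative regret and the worst-case bound. Our policy shares this idea, but competing on every schedule requires control of the error probability at each time, including on exponentially rare histories. Conflicts involving error probabilities are known for bandits [1,5], where they come from the choice of what to observe. Here every request is observed.

### 1.1 Our contributions

We consider policies with no advance knowledge of the schedule. We fix popularities with $\mu_C>\mu_{C+1}>0$ and measure adversarial regret with updates allowed in every slot. The *overhead* of a policy is the worst ratio, over schedules, of its stochastic regret to the optimal one.

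In Section 4, we show that the overhead of FTPL($\alpha\sqrt t$) grows as a power of the schedule length.

In Section 5, we find the least overhead $\rho^*$ compatible with adversarial regret $B$ at a known time $n$. For $B=\omega(\sqrt n)$ and $B=O(n^{2/3})$,
$$
\log\rho^*=\Big(\frac{\theta vn}{4B}-\frac23\sqrt{2\theta B}\Big)_++o(n/B),
$$
where $\theta$ and $v$ are explicit functions of $\mu_C$ and $\mu_{C+1}$. The lower bound uses an adversary that keeps two files nearly tied while remaining as plausible as possible under a stochastic model. The upper bound uses a new policy, Clipped FTPL, which is given $n$, $B$, $\theta$ and $v$.

In Section 6, we give the corresponding rates for anytime policies. We also show that one bit of advance information per period removes the conflict.

## 2 Problem formulation

We use the restricted switching model of [8], without switching cost.

*Cache configuration.* Fix $1\le C<L$. In slot $t$ the cache holds a set $C(t)$ of $C$ files, and then a file $x_t$ is requested. A hit occurs if $x_t\in C(t)$. Let $N_j(t)$ count the requests for file $j$ in the first $t$ slots, and let $\Phi(\mathbf N)$ be the sum of the $C$ largest entries of a vector $\mathbf N$.

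*Update schedule.* A schedule is a sequence $\mathbf r=(r_1,\dots,r_s)$ of positive integers, with length $|\mathbf r|=\sum_i r_i$. Put $t_i=r_1+\dots+r_{i-1}$. The cache is chosen at the start of slot $t_i+1$ and held for $r_i$ slots. The *unrestricted* schedule has all $r_i=1$.

*Caching policy.* A policy is *schedule-blind* if its choice in slot $t_i+1$ depends only on the first $t_i$ requests, on $r_1,\dots,r_{i-1}$, and on its own randomness. This is the batch-oblivious model of [16].

*File requests.* Adversarial requests are fixed in advance. Stochastic requests are i.i.d. with popularities $\mu_1\ge\dots\ge\mu_L$, assigned to the files in an unknown order. We call $\mu$ *regular* if $p:=\mu_C$ and $q:=\mu_{C+1}$ satisfy $p>q>0$. In that case we write
$$
\Delta=p-q,\qquad \theta=\tfrac12\log\frac pq,\qquad Z=1-(\sqrt p-\sqrt q)^2,\qquad v=\frac{2\sqrt{pq}}{Z}.
$$
Logarithms are natural, and implied constants may depend on $L$, $C$ and $\mu$.

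*Performance metric.* The adversarial regret is
$$
R_A^\pi(n)=\max_{x_1,\dots,x_n}\Big(\Phi(\mathbf N(n))-\sum_{t=1}^n\mathbb P(x_t\in C(t))\Big),
$$
always measured on the unrestricted schedule. Our lower bounds assume no other adversarial guarantee, and our upper bounds claim none.

The stochastic regret $R_S^\pi(\mathbf r)$ is the expected number of hits lost on schedule $\mathbf r$ relative to the $C$ most popular files, maximized over the $L!$ assignments of popularities to files. Theorem 1 shows that LFU minimizes it. We therefore define the overhead by
$$
\rho^\pi(T)=\max_{|\mathbf r|\le T}\frac{R_S^\pi(\mathbf r)}{R_S^{\rm LFU}(\mathbf r)},\qquad \rho^\pi(\infty)=\sup_T\rho^\pi(T).
$$
Order-optimality at $\mu$ on all schedules means $\rho^\pi(\infty)<\infty$.

*Problem settings.*

1. **Setting 1: Adversarial guarantee at a known time.** The policy must satisfy $R_A^\pi(n)\le B$. It may depend on $n$, $B$ and the values $\mu_1,\dots,\mu_L$. Its overhead is taken over schedules of all lengths.
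2. **Setting 2: Anytime policies.** One policy must satisfy an adversarial bound at all times.

## 3 Policies

We describe each policy on the unrestricted schedule. On any other schedule it runs in the background, and its current choice is installed whenever an update is allowed. All these policies are thus schedule-blind.

### 3.1 Least Frequently Used (LFU)

LFU caches $C$ files with the largest counts, breaking ties uniformly at random.

### 3.2 Follow The Perturbed Leader (FTPL)

FTPL($\eta_t$) draws a standard Gaussian vector $\gamma$ once. In slot $t$ it caches the files with the $C$ largest entries of $\mathbf N(t-1)+\eta_t\gamma$. We write U-FTPL($\eta_t$) for the version of Hannan [10] and of Kalai and Vempala [11], in which $\gamma$ is uniform on $[0,1]^L$.

### 3.3 Clipped FTPL (C-FTPL)

Our policy randomizes between the two files competing for the last place in the cache. Like the predictor of Feder, Merhav and Gutman [9], it does so only near a tie. Its perturbation is clipped to $[-w,w]$, and $w$ grows only when the two counts stay close for longer than chance would explain.

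The policy covers slots $n_0+1,\dots,n$. Its parameters are integers $1\le U\le W\le\sqrt n$ and reals $\lambda,b>0$. For $\zeta$ uniform on $\{-W,\dots,W\}$, let $\zeta_w=\max\{-w,\min\{w,\zeta\}\}$, and let $\psi_w$ be the probability mass function of $\zeta_w$. Define thresholds
$$
A_u=2\lambda_u(u+1)^2+2(u+1),\qquad \lambda_U=\lambda+4\log n,\qquad \lambda_u=\lambda\quad(1\le u<U).
$$

**Algorithm 1** C-FTPL$(n_0,n,W,U,\lambda,b)$

1. Rank the files by $\mathbf N(n_0)$, breaking ties at random. Let $\mathcal K$ be the first $C-1$ files, and call the next two, $f$ and $f'$, the *pair*. Write $V_t=N_f(t)-N_{f'}(t)$.
2. Draw $\zeta$. Set $u\leftarrow U$ and $Y\leftarrow0$.
3. For $t=n_0,\dots,n-1$, with $w=W-u$:
   - In slot $t+1$, cache $\mathcal K\cup\{f\}$ if $V_t>\zeta_w$ and $\mathcal K\cup\{f'\}$ if $V_t<\zeta_w$. Toss a fair coin if $V_t=\zeta_w$.
   - If $x_{t+1}\in\{f,f'\}$, add $(2W+1)\psi_w(V_t)-1$ to $Y$.
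   - If $u\ge1$ and $Y\ge A_u$, set $u\leftarrow u-1$ and $Y\leftarrow0$.
   - *Fallback.* Check that $\mathbf N(t+1)$ weakly ranks $\mathcal K$ above the pair and the pair above all other files. Check also that the pair has received at most $b$ requests after slot $n_0$. If either check fails, use U-FTPL($\sqrt{n/C}$) in all remaining slots up to $n$.

We call the time spent with a given value of $u$ *stage $u$*.

## 4 Stochastic requests

All our lower bounds use the *outage schedules*
$$
\mathbf o_t=(\underbrace{1,\dots,1}_{t},\lceil Z^{-t}\rceil),\qquad t\ge0.
$$
Updates are allowed in every slot for a while, and then stop without warning.

**Theorem 1.** *Let $\mu$ be regular.*

*(a) (cf. [2,12]) For every schedule $\mathbf r$ and every policy $\pi$, even one that knows $\mathbf r$ and the popularity values, $R_S^\pi(\mathbf r)\ge R_S^{\rm LFU}(\mathbf r)$.*

*(b) There are $c_1,c_2>0$ such that $R_S^{\rm LFU}(\mathbf r)\ge c_1$ for all $\mathbf r$ and $R_S^{\rm LFU}(\mathbf o_t)\le c_2$ for all $t$.*

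*(c) For every $\alpha>0$ there is $c>0$ such that $R_S^{{\rm FTPL}(\alpha\sqrt t)}(\mathbf o_k)\ge|\mathbf o_k|^c$ for all large $k$.*

Part (a) is an instance of the classical optimality of the natural selection rule, and it justifies the definition of overhead. Parts (b) and (c) exhibit schedules on which the optimal regret is bounded while that of FTPL grows polynomially. They are consistent with the inequalities in [8, Theorem 3], but show that those inequalities do not give order-optimality on arbitrary schedules. The proof is in Appendix A.

## 5 Setting 1: Adversarial guarantee at a known time

Let $\rho^*(n,B)$ be the infimum of $\rho^\pi(\infty)$ over schedule-blind policies with $R_A^\pi(n)\le B$. Define
$$
\Lambda(n,B)=\frac{\theta vn}{4B}-\frac23\sqrt{2\theta B},\qquad K_*=\Big(\frac{9\theta v^2}{128}\Big)^{1/3}.
$$
Then $\Lambda(n,B)>0$ exactly when $B<K_*n^{2/3}$.

**Theorem 2.** *Let $\mu$ be regular, and let $B=B_n$ satisfy $B/\sqrt n\to\infty$ and $B=O(n^{2/3})$.*

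*(a) Every schedule-blind policy with $R_A^\pi(n)\le B$ satisfies*
$$
\max_{t<n}R_S^\pi(\mathbf o_t)\ge\exp\big(\Lambda(n,B)-o(n/B)\big),
$$
*where the error term does not depend on the policy.*

*(b) $\log\rho^*(n,B)=\max\{\Lambda(n,B),0\}+o(n/B)$.*

*(c) If $\liminf_n B/n^{2/3}>K_*$, then $\rho^*(n,B)\to1$.*

Part (a) is our main lower bound, and is proved in Appendix B. Its two terms have a simple interpretation. To keep its regret below $B$, a policy must sometimes cache a file that trails by about $n/B$ requests. Each unit of this deficit multiplies the error probability by $e^\theta$, which gives the first term. The histories that force this behaviour are themselves unlikely under stochastic requests, which gives the second.

Part (b) shows that both constants are exact. Part (c) shows that the threshold is sharp. At $B=Kn^{2/3}$, the least overhead is $\exp(\Theta(n^{1/3}))$ for $K<K_*$ and tends to one for $K>K_*$. For example, $K_*\approx0.29$ when $C=1$ and $\mu=(2/3,1/3)$. Both upper bounds use C-FTPL and are proved in Appendix C.

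## 6 Setting 2: Anytime policies

**Theorem 3.** *Let $1/2\le\beta<2/3$.*

*(a) If a schedule-blind policy has $R_A^\pi(T)=O(T^\beta)$, then $\log\rho^\pi(T)=\Omega((\log T)^{1-\beta})$ at every regular $\mu$.*

*(b) U-FTPL($t^{1-\beta}$) has $R_A(T)=O(T^\beta)$, and $\log\rho(T)=O((\log T)^{1-\beta})$ at every regular $\mu$.*

*(c) If a schedule-blind policy has $\rho^\pi(\infty)<\infty$ at a regular $\mu$, then $\liminf_T R_A^\pi(T)/T^{2/3}\ge K_*$.*

*(d) For every nondecreasing function $\lambda(\cdot)\ge1$, there is a schedule-blind policy, not depending on $\mu$, with $R_A(T)=O(\lambda(T)T^{2/3})$. It has $\rho(\infty)<\infty$ at every regular $\mu$ such that $\theta\le\lambda(T)$ for some $T$.*

*(e) There is a policy that is told at each update only whether $r_i>t_i$, and that has $R_A(T)=O(\sqrt T)$ and $\rho(\infty)<\infty$ at every regular $\mu$.*

Parts (a) and (b), with $\beta=1/2$, show how far FTPL($\alpha\sqrt t$) can be improved without losing its adversarial rate. Its polynomial overhead can be reduced to $\exp(\Theta(\sqrt{\log T}))$ and no further.

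Parts (c) and (d) identify $2/3$ as the exponent at which bounded overhead becomes possible. A constant $\lambda$ covers all regular distributions with $\mu_C/\mu_{C+1}\le e^{2\lambda}$. Any $\lambda(T)\to\infty$ covers all regular distributions. For $C=1$ this divergence is necessary, because $K_*\to\infty$ along $\mu=(1-q,q,0,\dots,0)$ as $q\to0$.

Part (e) shows that the obstacle is ignorance of the length of the coming period. The theorem is proved in Appendix D.

## 7 Conclusion

A schedule-blind policy cannot combine $O(\sqrt T)$ adversarial regret with order-optimal stochastic regret on all schedules, at any regular popularity distribution. Keeping the first guarantee costs a factor $\exp(\Theta(\sqrt{\log T}))$ in the second. Keeping the second raises the adversarial exponent to $2/3$. The hard schedules contain a period exponentially longer than the history before it. By (2) below, U-FTPL($\sqrt t$) has bounded stochastic regret when $r_i$ is polynomially bounded in $t_i$.

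Three questions remain: (1) What is the exact constant in Setting 1 when $B=K\sqrt n$? (2) Can an anytime policy approach the constant $K_*$? (3) How does the trade-off change if optimal adversarial regret is also required on every schedule?

## A Proof of Theorem 1

We first set up a change of measure that is used throughout. Label the files so that the optimal cache is $\mathcal C=\{1,\dots,C\}$. Any other cache loses between $\Delta$ and $1$ expected hits per slot.

The policies of Section 3 are symmetric under relabelling. For each of them,
$$
R_S^\pi(\mathbf r)=\sum_i r_i\,g^\pi(t_i),
$$
where $g^\pi(t)$ is the expected loss per slot of the cache chosen after $t$ requests.

For $j\le C<k$, obtain $\nu^{jk}$ from $\mu$ by multiplying $\mu_j$ by $e^{-\theta}$ and $\mu_k$ by $e^\theta$, and then dividing all entries by
$$
Z_{jk}=1-\mu_j(1-e^{-\theta})+\mu_k(e^\theta-1).
$$
We have $Z_{jk}\le Z$, with equality exactly when $\mu_j=p$ and $\mu_k=q$. For every nonnegative function $\varphi$ of the first $t$ requests and the policy's randomness,
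$$
\mathbb E_\mu\varphi=Z_{jk}^t\,\mathbb E_{\nu^{jk}}\big[e^{\theta(N_j(t)-N_k(t))}\varphi\big].\tag{1}
$$

Say that $C(t+1)$ has *width* $\eta$ if $N_j(t)-N_k(t)\le\eta$ for every uncached $j$ and cached $k$. A cache other than $\mathcal C$ omits some $j\le C$ and contains some $k>C$. Hence, for a possibly random width $\eta$ and an event $E$, both determined when the cache is chosen,
$$
\mathbb P_\mu\big(E,\ C(t+1)\ne\mathcal C\big)\le\sum_{j\le C<k}Z_{jk}^t\,\mathbb E_{\nu^{jk}}[e^{\theta\eta};E].\tag{2}
$$
In particular, a deterministic width $\eta$ gives $g^\pi(t)\le L^2e^{\theta\eta}Z^t$.

Write $\nu=\nu^{C,C+1}$ and $S_t=N_C(t)-N_{C+1}(t)$. The entries of $\nu$ are nonincreasing, and $\nu_C=\nu_{C+1}=v/2$. Let $\mu'$ and $\mathcal C'$ be obtained from $\mu$ and $\mathcal C$ by exchanging files $C$ and $C+1$. Then
$$
\mathbb E_\mu\varphi=Z^t\,\mathbb E_\nu[e^{\theta S_t}\varphi],\qquad \mathbb E_{\mu'}\varphi=Z^t\,\mathbb E_\nu[e^{-\theta S_t}\varphi].\tag{3}
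$$

**Part (a).** Put the uniform prior on assignments of popularities to files. If $N_j\ge N_k$, the posterior mean popularity of $j$ is at least that of $k$. To see this, match each assignment with the one that exchanges $j$ and $k$, and use
$$
(y-z)(y^{N_j}z^{N_k}-z^{N_j}y^{N_k})\ge0\qquad(y,z\ge0).
$$
Thus any choice of $C$ largest counts minimizes the Bayes loss in every period. By symmetry, the regret of LFU equals its Bayes regret, while the worst-case regret of any policy is at least its Bayes regret. This proves (a).

The same argument shows that every symmetric rule that always caches $C$ largest counts has loss exactly $g^{\rm LFU}(t)$.

**Part (b).** Every cache differs from $\mathcal C$ or from $\mathcal C'$. So (3) gives $2g^{\rm LFU}(t)\ge\Delta Z^t\,\mathbb E_\nu e^{-\theta|S_t|}$.

Given $N_C(t)+N_{C+1}(t)=m$, the count $N_C(t)$ is Binomial$(m,1/2)$ under $\nu$, and its mode has probability at least $1/(m+1)$. Hence $\mathbb P_\nu(|S_t|\le1)\ge1/(t+1)$. Together with (2) for width zero, this gives
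$$
\frac{\Delta e^{-\theta}}{2(t+1)}Z^t\le g^{\rm LFU}(t)\le L^2Z^t.\tag{4}
$$
We may therefore take $c_1=g^{\rm LFU}(0)$ and $c_2=L^2(2+1/(1-Z))$.

**Part (c).** Under $\nu$, the increments of $S_t$ are i.i.d., bounded and centred, with variance $v$. Their large-deviation rate function is asymptotic to $a^2/(2v)$ as $a\to0$. By Cramér's theorem, for each small fixed $a>0$ and all large $t$,
$$
\mathbb P_\nu(at<S_t<2at)\ge e^{-a^2t/v}.
$$
The difference between the perturbations of files $C+1$ and $C$ is Gaussian with variance $2\alpha^2(t+1)$. For large $t$, it exceeds $2at$ with probability at least $e^{-2a^2t/\alpha^2}$. When both events occur, the cache is not $\mathcal C$. By (3), the regret in the last period of $\mathbf o_t$ is at least
$$
\Delta\exp\big(t(\theta a-a^2/v-2a^2/\alpha^2)\big).
$$
The coefficient of $t$ is positive for small $a$, and $\log|\mathbf o_t|=\Theta(t)$. ∎

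## B Proof of part (a) of Theorem 2

Fix $\epsilon\in(0,1/2)$ and let $H=\max_{t<n}R_S^\pi(\mathbf o_t)$. All estimates below are uniform in the policy.

Put $u_m=(3m/(2\theta))^{1/3}$ for $m\ge0$, and let $M$ be the least integer with $\theta u_M^2/2\ge(1+\epsilon)B$. In this appendix, $U$ and $W$ denote the real numbers
$$
U=u_M,\qquad W=\frac{(1-\epsilon)vn}{2\theta U^2}+\frac U3.
$$
Then $\theta U^2/2\sim(1+\epsilon)B$. Since $\sqrt B=O(n/B)$, we have $W=\Theta(n/B)$. In particular, $W=\Omega(n^{1/3})$ and $W=o(\sqrt n)$. Also,
$$
\theta(W-U)=\frac{(1-\epsilon)vn}{2U^2}-\frac23\theta U\ge\Lambda(n,B)-O(\epsilon n/B)
$$
for large $n$, with an implied constant independent of $\epsilon$. As $\epsilon$ is arbitrary, it suffices to show that for large $n$,
$$
H\ge\exp\big(\theta(W-U)-2\epsilon W\big).\tag{5}
$$
If $W\le U$, this follows from $H\ge c_1$. So assume that $W>U$ and that (5) fails. We construct random requests on which the expected regret exceeds $B$.

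**The adversary.** Set $w_m=\lceil W-u_m\rceil\ge1$ for $0\le m\le M$, and $\kappa_m=\min\{1/2,1/u_m\}$ for $1\le m\le M$. Call files $C$ and $C+1$ the pair. The adversary keeps a counter $m$, initially $M$, whose value after $t$ slots is $m_t$. Slot $t+1$ is *armed* if $m\ge1$ and $|S_t|\ge w_m$.

- In an unarmed slot, the request is drawn from $\nu$.
- In an armed slot, the leading file of the pair has probability $\frac v2(1-\kappa_m)$ and the trailing file has probability $\frac v2(1+\kappa_m)$. Other files keep their probabilities under $\nu$.

An armed slot in which the pair is requested is a *push*. After each push, $m$ decreases by one. Let $Q$ be the joint law of these requests and the policy's independent randomness. The requests do not depend on the policy's choices, so the expected regret under $Q$ is at most $R_A^\pi(n)$.

Comparing sums with integrals, using $m=\frac23\theta u_m^3$, gives
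$$
\sum_{m=1}^M\frac1{u_m}\le\theta U^2,\qquad \sum_{m=1}^M\kappa_m\sim\theta U^2,\qquad \frac12\sum_{l=m+1}^M\kappa_l^2\le\theta(U-u_m).\tag{6}
$$

**Step 1: with probability $1-o(1)$, all $M$ pushes occur by slot $n$.** Let
$$
h_w(s)=s^2-\big((|s|-w)_+\big)^2.
$$
This function is convex in $s$, nondecreasing in $w$, and at most $2w|s|$. For integers $s$ and $w\ge1$, and $\xi\in\{0,\pm1\}$,
$$
h_w(s+\xi)-h_w(s)\ge h_w'(s)\xi+\xi^2\,\mathbf 1\{|s|<w\}.\tag{7}
$$

Let $\xi_{t+1}=S_{t+1}-S_t$. Its conditional mean is zero in an unarmed slot and $-v\kappa_m\operatorname{sign}(S_t)$ in an armed slot. An armed slot is a push with probability $v$. Hence
$$
\mathcal M_n=\sum_{t<n}h'_{w_{m_t}}(S_t)\,\xi_{t+1}+\sum_{m=m_n+1}^M2w_m\kappa_m
$$
is the value at time $n$ of a centred martingale with increments $O(W)$. So $\mathbb E|\mathcal M_n|=O(W\sqrt n)=o(n)$.

The drift of $S_t$ points towards zero, so $\mathbb ES_n^2\le n$. Therefore $G:=h_{w_{m_n}}(S_n)$ also has expectation $O(W\sqrt n)=o(n)$.

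Let $P$ be the number of requests for the pair in the first $n$ slots. It is Binomial$(n,v)$. If $m_n\ge1$, each of these requests is either a push or is made while $|S_t|<w_{m_t}$. The threshold $w_{m_t}$ never decreases. Summing (7) thus gives, on the event $\{m_n\ge1\}$,
$$
P\le G-\mathcal M_n+\sum_{m=1}^M(1+2w_m\kappa_m).
$$
By $w_m\kappa_m\le(W+1-u_m)/u_m$ and (6), the last sum is at most
$$
2(W+1)\theta U^2-M=(1-\epsilon)vn+2\theta U^2=(1-\epsilon)vn+o(n).
$$
Markov's and Chebyshev's inequalities now give $Q(m_n\ge1)=o(1)$.

**Step 2: the likelihood ratio.** Let $\ell_t$ be the log-likelihood ratio of the first $t$ requests under $Q$ relative to $\nu$. The directions of the pushes can be drawn in advance as independent signs $\sigma_m$. Here $\sigma_m=1$ means a move towards zero and has probability $(1+\kappa_m)/2$. Then
$$
\ell_t=\sum_{l=m_t+1}^M\log(1+\sigma_l\kappa_l).
$$
The $l$-th term has mean at most $\kappa_l^2/2+\kappa_l^4$ and variance at most $4\kappa_l^2$. We have $\sum_l\kappa_l^4=O(1)$ and $\sum_l\kappa_l^2=O(W)$. By Kolmogorov's maximal inequality and (6), with probability $1-o(1)$,
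$$
\ell_t\le\theta(U-u_{m_t})+\epsilon W\quad\text{for all }t.
$$
If slot $t+1$ is armed, then $|S_t|\ge W-u_{m_t}$. So with probability $1-o(1)$, the event
$$
\mathcal G_t=\{\ell_t\le\theta|S_t|-\theta(W-U)+\epsilon W\}
$$
holds for every armed slot $t+1$.

**Step 3: the policy follows the leader in armed slots.** Define
$$
E_t=\{S_t>0,\ C(t+1)\ne\mathcal C\}\cup\{S_t<0,\ C(t+1)\ne\mathcal C'\}.
$$
The policy is schedule-blind, so it chooses $C(t+1)$ in the same way on $\mathbf o_t$ as on the unrestricted schedule. On $\mathbf o_t$, this choice is held for at least $Z^{-t}$ slots. By (3),
$$
H\ge\Delta Z^{-t}\,\mathbb P_\mu(E_t,\ S_t>0)=\Delta\,\mathbb E_\nu[e^{\theta|S_t|};E_t,\ S_t>0].
$$
The same argument applies with $\mu'$ and $S_t<0$. Thus $\mathbb E_\nu[e^{\theta|S_t|};E_t]\le2H/\Delta$. Since (5) fails,
$$
Q(E_t\cap\mathcal G_t)=\mathbb E_\nu[e^{\ell_t};E_t\cap\mathcal G_t]\le\frac{2H}\Delta e^{-\theta(W-U)+\epsilon W}\le\frac2\Delta e^{-\epsilon W}.
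$$
The sum of these probabilities over $t<n$ is $o(1)$. Combined with Step 2, this shows that with probability $1-o(1)$, the cache holds the leading file and not the trailing file in every armed slot.

**Step 4: the regret.** Let $\nu^*=\sum_{j\le C}\nu_j$, the largest $\nu$-probability of any cache. Under $Q$, the fixed caches $\mathcal C$ and $\mathcal C'$ have average hit probability $\nu^*$ in every slot. So $\mathbb E_Q\Phi(\mathbf N(n))\ge n\nu^*$.

In an armed slot, put $a=\mathbf 1\{\text{leading file cached}\}-\mathbf 1\{\text{trailing file cached}\}$. The policy's conditional hit probability is at most $\nu^*-\frac v2\kappa_ma$ in an armed slot, and at most $\nu^*$ otherwise. An armed slot is a push with probability $v$, independently of the cache. Therefore
$$
R_A^\pi(n)\ge\frac12\,\mathbb E_Q\sum_{\text{pushes up to slot }n}\kappa_m a.
$$
The sum always has absolute value at most $\sum_{m=1}^M\kappa_m$. By Steps 1 and 3, it equals $\sum_{m=1}^M\kappa_m$ with probability $1-o(1)$. By (6),
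$$
R_A^\pi(n)\ge(1-o(1))\frac{\theta U^2}2\ge(1+\epsilon-o(1))B.
$$
This contradicts $R_A^\pi(n)\le B$ for large $n$, and proves (5). ∎

## C Proof of parts (b) and (c) of Theorem 2

For a fixed request sequence on the unrestricted schedule, let
$$
\mathcal E(s,t)=\Phi(\mathbf N(t))-\Phi(\mathbf N(s))-\sum_{\tau=s+1}^t\mathbb P(x_\tau\in C(\tau)).
$$
This quantity is additive over consecutive intervals, and $\mathcal E(0,n)$ is the regret. Each slot contributes at most one. The first lemma is the standard analysis of [11].

**Lemma 1.** *If U-FTPL with nondecreasing $\eta_\tau>0$ is used in slots $s+1,\dots,t$, then $\mathcal E(s,t)\le C\eta_t+\sum_{\tau=s+1}^t1/\eta_\tau$.*

*Proof.* Put $\Phi_\eta(\mathbf N)=\mathbb E\,\Phi(\mathbf N+\eta\gamma)$. For $\eta'\ge\eta\ge0$, we have $0\le\Phi_{\eta'}-\Phi_\eta\le C(\eta'-\eta)$.

The increment $\Phi_{\eta_\tau}(\mathbf N(\tau))-\Phi_{\eta_\tau}(\mathbf N(\tau-1))$ is at most the probability that $x_\tau$ is among the top $C$ entries of $\mathbf N(\tau)+\eta_\tau\gamma$. Conditioning on the other coordinates of $\gamma$ shows that this probability is at most $\mathbb P(x_\tau\in C(\tau))+1/\eta_\tau$. Summing over $\tau$ and telescoping proves the lemma. ∎

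In stage $u$ of Algorithm 1, with $w=W-u$, a request for the pair made when $V_t=s$ changes $Y$ by
$$
(2W+1)\psi_w(s)-1=\begin{cases}0,&|s|<w,\\ u,&|s|=w\ge1,\\ 2u,&s=w=0,\\ -1,&|s|>w.\end{cases}\tag{8}
$$

**Lemma 2.** *For every request sequence and every $n_0\le t\le n$, C-FTPL satisfies*
$$
\mathcal E(n_0,t)\le\frac{b+\frac23\lambda(U+2)^3+(8\log n+2)(U+1)^2}{4W}+\frac W2+1+2\sqrt{Cn}.
$$

*Proof.* Condition on the initial ranking. The stages and the fallback time are then determined by the requests. The slot that triggers the fallback contributes at most $1$. By Lemma 1, the later slots contribute at most $2\sqrt{Cn}$.

Consider the earlier slots. Both before and after each of them,
$$
\Phi(\mathbf N)=\sum_{j\in\mathcal K}N_j+\tfrac12(N_f+N_{f'}+|V|).
$$
So requests outside the pair contribute zero. A request that moves $V$ from $s$ to $s+\xi$, with $\xi=\pm1$, contributes
$$
\tfrac12\big(|s+\xi|-|s|-\xi\,\mathbb E\operatorname{sign}(s-\zeta_w)\big).
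$$
For integers $z$, we have $|s+\xi-z|-|s-z|=\xi\operatorname{sign}(s-z)+\mathbf 1\{s=z\}$. Put $F_w(s)=\mathbb E|s-\zeta_w|-|s|$. The contribution then equals
$$
\tfrac12\big(\psi_w(s)+F_w(s)-F_w(s+\xi)\big).
$$
We have $0\le F_w\le w$ and $|F_{w+1}-F_w|\le1$. The value of $w$ starts at $W-U$ and increases by one at most $U$ times. So the terms involving $F$ telescope to a total contribution of at most $W/2$.

By the update rule for $Y$, the sum of $(2W+1)\psi_w(s)$ over these requests equals their number plus the sum of the final values of $Y$ in the stages visited. Their number is at most $b$. By (8), $Y\le A_u+2u$ in stage $u\ge1$, and $Y\le0$ in stage $0$. Finally,
$$
\sum_{u=1}^U(A_u+2u)\le\tfrac23\lambda(U+2)^3+(8\log n+2)(U+1)^2.
$$
Dividing by $2(2W+1)\ge4W$ completes the proof. ∎

**Lemma 3.** *Condition on the history up to slot $n_0$ and on the initial ranking. Suppose that later requests are i.i.d. and that $f$ and $f'$ are equally likely. Then, for $1\le l\le U$, the probability that at least $l$ stages are completed is at most $n^{-4}e^{-\lambda l}$.*

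*Proof.* Ignoring the fallback can only increase the number of completed stages. Observed at requests for the pair, $V$ is a simple symmetric random walk. In stage $u\ge1$, let $\kappa=1/(u+1)$ and
$$
X=\exp\Big(\frac{\kappa^2}2Y-\kappa(|V|-w)_+\Big).
$$
By (8), one step from $V=s$ multiplies $X$ in expectation by the following factor.

- If $|s|<w$, the factor is $1$.
- If $|s|>w$, it is $e^{-\kappa^2/2}\cosh\kappa\le1$.
- If $|s|=w\ge1$, it is $e^{\kappa^2u/2}(1+e^{-\kappa})/2\le\exp(\kappa^2u/2-\kappa/2+\kappa^2/8)\le1$.
- If $s=w=0$, it is $\exp(\kappa^2u-\kappa)\le1$.

So $X$ is a nonnegative supermartingale that starts at most at $1$. The stage can end only on a step from $|V|=w$. At that moment $|V|\le w+1$, and hence
$$
X\ge\exp(\kappa^2A_u/2-\kappa)=e^{\lambda_u}.
$$
By Ville's maximal inequality, the stage is completed with conditional probability at most $e^{-\lambda_u}$. Multiplying over the first $l$ stages proves the lemma. ∎

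**Lemma 4.** *Fix a regular $\mu$ and $\epsilon>0$. Suppose that $\lambda\ge\theta$, that $b\ge\min\{1,v+\epsilon\}n$, and that $n_0/\sqrt n\to\infty$. Then, uniformly for $n_0\le t<n$, C-FTPL satisfies*
$$
\frac{g(t)}{g^{\rm LFU}(t)}\le1+O(n)\,e^{\theta(W-U)}\big(\mathbf 1\{W>U\}+n^{-3}\big).
$$

*Proof.* The cache $C(t+1)$ has width $\eta=w$ before the fallback and $\eta=\sqrt{n/C}$ after it. In both cases $\eta\le\sqrt n$.

Consider the rule that follows C-FTPL when $\eta=0$ and LFU otherwise. It is symmetric and always caches $C$ largest counts, so its loss is $g^{\rm LFU}(t)$ by Appendix A. Hence (2) gives
$$
g(t)\le g^{\rm LFU}(t)+\sum_{j\le C<k}Z_{jk}^t\,\mathbb E_{\nu^{jk}}[e^{\theta\eta};\eta>0].
$$
If $Z_{jk}<Z$, the corresponding term is at most $Z^te^{\theta\sqrt n-cn_0}$ for some $c>0$. This is $O(n^{-3})Z^t$.

Suppose that $Z_{jk}=Z$. Under $\nu^{jk}$, files $j$ and $k$ each have probability $v/2$. The other $C-1$ files of $\mathcal C$ have probability at least $p/Z>v/2$. All remaining files have probability at most $q/Z<v/2$. By Hoeffding's inequality and a union bound, the following hold except with probability $O(ne^{-cn_0})$, for some $c>0$:

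- At every time in $[n_0,n]$, the counts of these three groups are strictly ordered in the same way as their probabilities.
- Files $j$ and $k$ together receive at most $b$ of the first $n$ requests.

The exceptional event contributes $O(n)e^{\theta\sqrt n-cn_0}=O(n^{-3})$ to the expectation. Outside it, the pair is $\{j,k\}$ and there is no fallback. So $\eta=W-U+l$, where $l$ is the number of completed stages. By Lemma 3, this part of the expectation is at most
$$
e^{\theta(W-U)}\Big(\mathbf 1\{W>U\}+n^{-4}\sum_{l=1}^Ue^{(\theta-\lambda)l}\Big)\le e^{\theta(W-U)}\big(\mathbf 1\{W>U\}+n^{-3}\big).
$$
Dividing by the lower bound in (4) finishes the proof. ∎

**Proof of parts (b) and (c).** The lower bound in (b) follows from part (a), Theorem 1(b), and $\rho^*\ge1$.

For the upper bound, fix $\epsilon\in(0,1/2)$ and set
$$
B'=(1-\epsilon)B,\qquad b=(v+\epsilon)n,\qquad U_0=\sqrt{2B'/\theta},\qquad\lambda=\theta,
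$$
$$
W=\Big\lceil\frac b{4B'}+\frac{U_0}3\Big\rceil,\qquad U=\min\{W,\lfloor U_0\rfloor\},\qquad n_0=\lceil B^{1/2}n^{1/4}\rceil.
$$
For large $n$, we have $1\le U\le W\le\sqrt n$. Also $n_0/\sqrt n\to\infty$ and $n_0=o(B)$. Use C-FTPL in slots $n_0+1,\dots,n$ and LFU in all other slots.

The choice of $W$ gives
$$
4WB'\ge b+\tfrac43B'U_0=b+\tfrac23\theta U_0^3\ge b+\tfrac23\theta U^3.
$$
By Lemma 2, for large $n$,
$$
R_A(n)\le n_0+B'+O(\sqrt B\log n+\sqrt n)=B'+o(B)\le B.
$$

The overhead is at most $\sup_t g(t)/g^{\rm LFU}(t)$. By Lemma 4,
$$
\begin{aligned}
\log\rho^*(n,B)&\le\theta(W-U)+O(\log n)\\
&\le\Big(\frac{\theta b}{4B'}-\frac23\sqrt{2\theta B'}\Big)_++O(\log n)\\
&\le\max\{\Lambda(n,B),0\}+O(\epsilon n/B)+o(n/B).
\end{aligned}
$$
The constant in $O(\epsilon n/B)$ does not depend on $\epsilon$. Letting $\epsilon\to0$ proves (b).

Under the hypothesis of (c), there is $\delta>0$ such that, for large $n$,
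$$
\frac{vn}{4B}\le(1-\delta)\,\frac23\sqrt{2B/\theta}.
$$
For a sufficiently small fixed $\epsilon$, this implies $b/(4B')\le\frac23U_0-2$ for large $n$. Then $W\le\lfloor U_0\rfloor$, so $U=W$. Lemma 4 gives $\rho^*(n,B)\le1+O(n^{-2})$. ∎

## D Proof of Theorem 3

Write $H_n=\max_{t<n}R_S^\pi(\mathbf o_t)$.

**Part (a).** We first show that $\log H_n=\Omega(n^{1-\beta})$. If $\beta>1/2$, apply Theorem 2(a) with $B=Kn^\beta$ for a large enough $K$. Since $\beta<2/3$, we have $\Lambda(n,B)\sim\theta vn^{1-\beta}/(4K)$, which gives the claim.

If $\beta=1/2$ and the claim fails, then $\log H_n\le\delta_n\sqrt n$ along a subsequence, for some $\delta_n\to0$. We may assume that $\delta_n\ge1/\log n$. Theorem 2(a) with $B=\sqrt{n/\delta_n}$ gives
$$
\log H_n\ge(\theta v/4-o(1))\sqrt{\delta_nn},
$$
which is a contradiction.

Now take $n=\lfloor\log(T/2)/\log(1/Z)\rfloor$. For large $T$, every $\mathbf o_t$ with $t<n$ has length at most $n+Z^{-n}\le T$. Hence $\rho^\pi(T)\ge H_n/c_2$, and the result follows.

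**Part (b).** Lemma 1 gives $R_A(T)\le CT^{1-\beta}+T^\beta/\beta$. By (2),
$$
g(t)\le L^2e^{\theta(t+1)^{1-\beta}}Z^t.
$$
Let $t^*=2\log T/\log(1/Z)$. For large $T$ and $t\ge t^*$, we have $g(t)\le Z^{t/2}\le1/T$. So periods with $t_i\ge t^*$ contribute at most $1$ in total to the regret. For $t<t^*$, (4) gives
$$
g(t)/g^{\rm LFU}(t)=O(t^*)\,e^{\theta(t^*+1)^{1-\beta}}.
$$
Since $R_S^{\rm LFU}(\mathbf r)\ge c_1$, we obtain $\log\rho(T)=O((\log T)^{1-\beta})$.

**Part (c).** Suppose that $R_A^\pi(n)\le Kn^{2/3}$ for infinitely many $n$, with $0<K<K_*$. Then $\Lambda(n,Kn^{2/3})$ is a positive multiple of $n^{1/3}$. By Theorem 2(a), $H_n\to\infty$ along these $n$. Since $\rho^\pi(\infty)\ge H_n/c_2$, the overhead is infinite.

**Part (d).** Use LFU in slot $1$. For $i\ge0$, run C-FTPL with
$$
n_0=2^i,\qquad n=2^{i+1},\qquad W=U=\lfloor n^{1/3}\rfloor,\qquad\lambda=\lambda(2^i),\qquad b=n.
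$$
By Lemma 2, each of these epochs, complete or not, contributes $O(\lambda(2^i)2^{2i/3})$ to the regret. Summing over $2^i<T$ gives $R_A(T)=O(\lambda(T)T^{2/3})$.

If $\theta\le\lambda(T)$ for some $T$, Lemma 4 applies in all late epochs. So $g(t)/g^{\rm LFU}(t)\le1+O(t^{-2})$ for large $t$. The finitely many earlier ratios are finite by (4). Hence $\rho(\infty)<\infty$.

**Part (e).** Install the choice of LFU if $r_i>t_i$, and the choice of U-FTPL($\sqrt t$) otherwise. On the unrestricted schedule, LFU is used only in slot $1$. So Lemma 1 gives $R_A(T)=O(\sqrt T)$.

On any schedule, the times $t_i$ are distinct, and (2) gives
$$
R_S(\mathbf r)\le R_S^{\rm LFU}(\mathbf r)+L^2\sum_{t\ge1}t\,e^{\theta\sqrt{t+1}}Z^t.
$$
The series converges and $R_S^{\rm LFU}(\mathbf r)\ge c_1$. Therefore $\rho(\infty)<\infty$. ∎
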